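# On Learning with Malicious Noise under Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that conjunctions and decision lists can be learned to error $\epsilon$ under an unknown mixture of $k$ arbitrary product distributions on $\{0,1\}^n$, with malicious noise rate $(1-\gamma)\frac{\epsilon}{1+\epsilon}$. For every fixed $\gamma>0$ the running time is polynomial in $n$, $k$ and $1/\epsilon$. No learner with deterministic hypotheses can exceed the rate $\frac{\epsilon}{1+\epsilon}$. When the marginals of the components are bounded away from 0 and 1 by a constant, we learn all halfspaces with noise rate $\Omega(\epsilon)$, again in polynomial time. The algorithms are improper, and they do not learn the mixture.

## 1 Introduction

In the malicious noise model of Valiant [Val85], each example is supplied with probability $\eta$ by an adversary, who chooses both the point and its label. Kearns and Li [KL93] showed that error $\epsilon$ cannot be guaranteed when $\eta>\epsilon/(1+\epsilon)$. (This concerns deterministic hypotheses. For randomized ones see [Bla26].) The computational question is how much of this rate can be tolerated in polynomial time.

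The gap is large even for conjunctions. For general distributions the rates in [Val85, KL93] are about $\epsilon/n$. The approximation algorithm of Awasthi, Blum and Sheffet [ABS10] gives roughly $\epsilon/n^{1/3}$, and the agnostic learners of [DKR25, CPS25] take time $2^{\tilde O(n^{1/3})}$. Mansour and Parnas [MP96] obtained a rate of order $\epsilon^{5/3}/n^{2/3}$ for product distributions. They noticed that their proof makes little use of independence, and they extended it to some dependent distributions. This suggests asking how much dependence one can allow and still tolerate all the noise that is possible in principle.

Mixtures of $k$ product distributions give a natural scale for this question. The case $k=1$ is the setting of [MP96], and $k=2^n$ includes every distribution. Blais, O'Donnell and Wimmer [BOW10] handle label noise for constant $k$ by first learning the mixture. The algorithms of [FOS08, CM19] for that step are exponential in $k$, and a polynomial one would learn decision trees under the uniform distribution [FOS08]. For distributions that a decision tree of depth $t$ cuts into simple pieces, the method of [BLST25] takes time $n^{O(t)}$. For symmetric distributions, Feldman and Kothari [FK15] learn conjunctions agnostically in time $n^{O(\log(1/\epsilon))}$.

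We prove two main results. Neither assumes that the components are separated or that the mixing weights are bounded below.

* **Conjunctions and decision lists (Corollary 4.1).** For every fixed $\gamma>0$, they can be learned under any mixture of $k$ product distributions with noise rate $(1-\gamma)\frac{\epsilon}{1+\epsilon}$, in time polynomial in $n$, $k$ and $1/\epsilon$.
* **Halfspaces (Theorem 5.1).** For every fixed $\alpha>0$, if the marginals of all components lie in $[\alpha,1-\alpha]$, then halfspaces with arbitrary weights can be learned with noise rate $\Omega_\alpha(\epsilon)$, in time polynomial in $n$, $k$ and $1/\epsilon$.

The degrees of the polynomials depend on $\gamma$ and $\alpha$, and we do not estimate them. The first result also holds for all symmetric distributions. It extends to an arbitrary distribution, at a cost exponential in $1/\epsilon$ times the mutual information between two random halves of the variables.

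For halfspaces, the rate $\Omega(\epsilon)$ was known under isotropic log-concave distributions [ABL17]. On the uniform hypercube, [CKSV25] achieves error $\eta^{\Omega(1)}+\epsilon$ in fully polynomial time, and [Hyp26] gives a near-optimal guarantee. We are not aware of an earlier fully polynomial algorithm that tolerates a rate independent of $n$ and $k$ under mixtures.

Both results rest on one procedure. It reweights the sample, corrupted points included, until every low-degree polynomial satisfies a Poincaré inequality. A polynomial that violates the inequality can be predicted from either half of a random partition of the variables. The two halves share little information, so reweighting by such polynomials can reveal little about a clean example. The procedure therefore ends at a cluster of inverse polynomial mass, on which linear functions have bounded moments.

Several ingredients are borrowed. The reweighting is a discrete form of Eldan's stochastic localization [Eld13], analyzed through information as in [EM22]. Austin [Aus18, Aus20] proved that measures with little multivariate correlation decompose into concentrated or nearly product measures. Our Lemma 4.2 is an efficient and noise-tolerant statement in that spirit. Prediction from two views goes back to [BM98]. The booster follows Kalai and Kanade [KK09], the moment recursion is standard for Poincaré inequalities [AS94], and the determinant search of Section 5 is the exchange method of optimal design [Fed72].

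Section 2 defines the model. Section 3 presents the algorithm, and Section 4 proves it correct for decision lists. Section 5 treats halfspaces. Section 6 gives extensions.

## 2 The Learning Model

Let $X=\{0,1\}^n$, and let labels be $\pm1$. A *decision list* consists of literals $l_1,\dots,l_r$ and labels $o_0,\dots,o_r$. It outputs $o_j$ for the first true literal $l_j$, and $o_0$ if there is none. We may assume that the literals use distinct variables. Conjunctions are decision lists. A *halfspace* is the sign of an affine function.

**Definition 2.1** *Let $c$ be the target and $D$ a distribution over $X$. Each of $N$ examples is, independently with probability $1-\eta$, a* clean *example $\langle x,c(x)\rangle$ with $x$ drawn from $D$. The other examples are* corrupted*. They are chosen by an adversary who knows $c$, $D$ and all the clean examples. An algorithm* learns with noise rate $\eta$ *if with probability $1-\delta$ it outputs an efficiently computable $h$ with $\Pr_D[h(x)\ne c(x)]\le\epsilon$.*

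This adversary includes the fixed noise distribution of [MP96]. Measuring the error under the noisy distribution, as is done there, changes it by at most $\eta$. The learner is given an upper bound on $k$, or on the parameter $\kappa$ defined next.

A vector $\xi\in\{\pm1\}^n$ cuts the variables into $A=\{i:\xi_i=1\}$ and its complement $\bar A$. Write $D_A$ and $D_{\bar A}$ for the two marginals of $D$.

**Definition 2.2** *Let $G_\xi=\{x: D(x)\le\kappa D_A(x_A)D_{\bar A}(x_{\bar A})\}$. The distribution $D$ is* $(\kappa,\rho)$-decoupled *if $\Pr[x\notin G_\xi]\le\rho$, where $x$ is drawn from $D$ and $\xi$ is uniform.*

**Lemma 2.1** *Suppose that for every $A$, the distribution $D$ is a mixture of at most $k$ distributions under which $x_A$ and $x_{\bar A}$ are independent. Then $D$ is $(4k^2/\rho^2,\rho)$-decoupled for every $\rho>0$.*

**Proof:** Fix $A$, write $D=\sum_z w_z\mu_z$, and draw the component $z$ together with $x$. Since $D_A(x_A)\ge w_z\mu_z(x_A)$, and likewise for $\bar A$,
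$$D(x)=\frac{w_z\mu_z(x)}{\Pr[z|x]}\le\frac{D_A(x_A)D_{\bar A}(x_{\bar A})}{w_z\Pr[z|x]}.$$
Both $1/w_z$ and $1/\Pr[z|x]$ have expectation at most $k$. Each exceeds $2k/\rho$ with probability at most $\rho/2$. □

We write $|w|$ for the Euclidean norm of a vector, and $\|Z\|_s=(E|Z|^s)^{1/s}$ for a random variable.

## 3 An Algorithm for Decoupled Distributions

The algorithm draws one sample and looks for a hypothesis that errs on at most a fraction $\beta$ of it. It uses constants $\gamma,\theta\in(0,1/4)$ and a constant degree $d$, which is a power of two. These are fixed later. We assume that $D$ is $(\kappa,\theta\beta)$-decoupled. "Polynomial" means polynomial in $n$, $\kappa$ and $1/\beta$. Set
$$K=\frac{30}{\theta},\qquad \zeta=(2n)^{-2d},\qquad \sigma^2=\frac{\zeta}{256(4n)^{2d}},$$
and choose $M$ and $T$ such that
$$T=\left\lceil\frac{2\ln 2M}{\theta\sigma^2}\right\rceil,\qquad M\ge\max\left\{e^{8/\theta},\Big(\frac{2\kappa T^2}{\beta\theta^2}\Big)^2\right\}.$$
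Since $T$ is logarithmic in $M$, both can be taken polynomial.

Let $Q$ be a distribution on the sample, and let $a_i$ be the more likely value of $x_i$ under $Q$. Define $x^\xi\in[-1,2]^n$ by
$$x^\xi_i=x_i+\xi_i(x_i-a_i).$$
Note that $x^\xi$ depends only on $x_A$, and $x^{-\xi}$ depends only on $x_{\bar A}$. For a real polynomial $p$, not necessarily multilinear, let $|p|$ be the Euclidean norm of its coefficients, and let
$$\mathcal E_Q(p)=E_{x\sim Q,\ \xi}\big(p(x^\xi)-p(x)\big)^2 .$$

**Definition 3.1** *$Q$ is* regular *if every $p$ of degree at most $d$ satisfies*
$$\mathrm{Var}_Q(p)\le K\mathcal E_Q(p)+\zeta|p|^2 .$$
*A* splitter *for $Q$ is a polynomial $\phi$ of degree at most $d$ such that*
$$|\phi(x)|\le\tfrac12\ \text{ on }[-1,2]^n,\qquad |E_Q\phi|\le \tfrac1T,\qquad E_Q\phi^2\ge K\mathcal E_Q(\phi)+\sigma^2 .$$

In deterministic polynomial time we can either certify that $Q$ is regular or find a splitter. Indeed, $\mathrm{Var}_Q-K\mathcal E_Q$ is an explicit quadratic form in the coefficients. By approximating its top eigenvalue, we either certify regularity or find $p$ with $|p|\le1$ on which the form is at least $\zeta/2$. This $p$ is bounded by $(4n)^d$ on $[-1,2]^n$. Hence $\phi=(p-E_Qp)/(8(4n)^d)$ is bounded by $1/4$, has mean zero, and satisfies $E_Q\phi^2\ge K\mathcal E_Q(\phi)+2\sigma^2$. We round its coefficients to a fixed inverse polynomial grid, fine enough that it remains a splitter.

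**Procedure Localize($Q$).** Start with $\lambda_0\equiv1$. For $t=0,\dots,T-1$:

1. Call $x$ *dropped* if $\lambda_j(x)>M$ for some $j\le t$. Let $L_t(x)=0$ if $x$ is dropped, and $L_t(x)=\lambda_t(x)$ otherwise.
2. If $E_QL_t=0$, return $L\equiv0$. Otherwise let $Q_t$ be the distribution proportional to $L_tQ$.
3. If $Q_t$ is certified regular, return $L=L_t$.
4. Otherwise find a splitter $\phi_t$ for $Q_t$, toss a fair sign $b_t$, and set $\lambda_{t+1}=\lambda_t\,(1+b_t\phi_t)$.

If the loop ends, the procedure *times out* and returns $L\equiv0$. The function $L$ is defined on all of $X$ by the splitters and the signs.

**The learning algorithm.** Let $\Delta\le2\gamma$ be a sufficiently small inverse polynomial. Start with $F\equiv0$ and repeat:

1. Let $h=\mathrm{sign}(F)$, with $\mathrm{sign}(0)=1$. If $h$ errs on at most a fraction $\beta$ of the sample, output $h$.
2. Give each example $\langle x,y\rangle$ the weight $u(yF(x))$, where $u(z)=\min\{1,\max\{0,1-z\}\}$. Normalize the weights to a distribution $Q$.
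3. If $Q[h(x)\ne y]\ge\frac12+\gamma$, let $g=-h$. Otherwise run Localize($Q$) repeatedly, until some monomial $\chi$ of degree at most $d$ gives a function $g=\pm L\chi/M$ with $E_Q[yg]\ge\Delta$.
4. Replace $F$ by $F+\beta\Delta g$.

## 4 Proof of Correctness

Let $\hat D$ be the empirical distribution of the clean examples. We begin with the only property of the sample that we need. It follows from Hoeffding's inequality and a union bound.

**Lemma 4.1** *Let $\eta\le1/2$. Fix a family of $2^{\mathrm{poly}}$ subsets of $X$ and an inverse polynomial $\omega$. For some $N=\mathrm{poly}\cdot\log(2/\delta)$, with probability $1-\delta/2$, at most a fraction $\eta+\omega$ of the sample is corrupted, and $|\hat D(E)-D(E)|\le\omega$ for every $E$ in the family.*

Because of the rounding, a run of Localize is described by polynomially many bits, independently of $N$. The description consists of its splitters, signs and vectors $a$. The final hypothesis also has such a description, by Lemma 4.6 below. We can therefore put the following in the family:

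* the sets $G_\xi$, and all possible sets $E_t\cap G_\xi$ from the next proof;
* the error sets of all possible final hypotheses;
* the $2^{O(n^3)}$ subsets of $X$ defined by one quadratic inequality.

We take $\omega\le\beta\theta/(2MT)$ and fix a sample that satisfies Lemma 4.1.

Call $Q$ *admissible* if it gives each example weight at most $1/(\beta N)$. In that case, for every $E\subseteq X$,
$$Q[\text{clean and }x\in E]\le\hat D(E)/\beta. \tag{1}$$

The following lemma is the main step. It says that Localize loses few clean examples, whatever the corrupted ones are.

**Lemma 4.2** *Let $Q$ be admissible, and let $L$ be the output of Localize($Q$). Then $0\le L\le M$ and $E_QL\le3$ always. Moreover, with $E_b$ denoting expectation over the signs, $E_bL(x)\le1$ for every $x$, and*
$$E_bE_Q[L\cdot 1_{\rm clean}]\ge Q[\text{clean}]-10\theta .$$

**Proof:** Set $\phi_t=0$ after the procedure returns. Let $\tau=\tau(x)$ be the first $t\le T$ with $\lambda_t(x)>M$, or $T$ if there is none. Then $\lambda_\tau\le2M$. For fixed $x$ the sequence $\lambda_t(x)$ is a martingale, so $E_b\lambda_\tau(x)=1$. Step $t$ changes $E_Q\lambda_{\min(t,\tau)}$ by $b_tE_Q[L_t\phi_t]$, which is at most $E_QL_t/T$. Hence for every choice of signs,
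$$E_Q\lambda_\tau\le(1+1/T)^T\le3. \tag{2}$$
Since $L\le\lambda_\tau$, only the last claim remains.

Define a probability $\Pr^*$ as follows. Draw an example from $Q$, draw $\xi$ uniformly, and draw the signs with density $\lambda_{\tau(x)}(x)$ relative to fair signs. Under $\Pr^*$, while $t<\tau$, the sign $b_t$ has conditional mean $\phi_t(x)$. For any function $f$ of $x$, $\xi$ and $b_0,\dots,b_{t-1}$,
$$E^*[f\cdot1_{t<\tau}]=E_{b,\xi}E_Q[L_tf]. \tag{3}$$
Also, $1-E_bL(x)$ is the probability under $\Pr^*$, given $x$, that $x$ is dropped or the procedure times out. We bound the probability that this happens and the example is clean.

*Timing out.* For $|v|<1$ we have $\frac{1+v}2\ln(1+v)+\frac{1-v}2\ln(1-v)\ge v^2/2$. Together with (3) this gives
$$\sum_{t<T}E_b\big[E_QL_t\cdot E_{Q_t}\phi_t^2\big]\le2E^*\ln\lambda_\tau\le2\ln2M. \tag{4}$$
Each splitter has $E_{Q_t}\phi_t^2\ge\sigma^2$. So the expected number of splitters used before time $\tau$ is at most $2\ln(2M)/\sigma^2\le\theta T$. The probability of timing out without dropping $x$ is therefore at most $\theta$.

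*Each half predicts the weight.* Define
$$\lambda^\pm_t(x)=\prod_{j<t}\big(1+b_j\phi_j(x^{\pm\xi})\big),$$
where the $j$-th factor uses the vector $a$ of $Q_j$. For fixed $x$ and $\xi$ these are positive martingales under fair signs. For fixed $\xi$ and signs, $\lambda_t^+$ depends only on $x_A$, and $\lambda_t^-$ only on $x_{\bar A}$.

The relative entropy between two signs with means $v,v'\in[-\frac12,\frac12]$ is at most $(v-v')^2/(1-v'^2)\le\frac43(v-v')^2$. By (3), (4) and the definition of a splitter,
$$E^*\ln\frac{\lambda_\tau}{\lambda_\tau^\pm}\le\frac43\sum_{t<T}E_b\big[E_QL_t\cdot\mathcal E_{Q_t}(\phi_t)\big]\le\frac{8\ln2M}{3K}.$$
We also have $E^*[\lambda^\pm_\tau/\lambda_\tau]=1$, so the negative part of this logarithm has mean at most 1. By Markov's inequality, for each of the two halves,
$$\Pr{}^*\big[\lambda_\tau^\pm<M^{-1/4}\lambda_\tau\big]\le\frac{4}{\ln M}\Big(\frac{8\ln2M}{3K}+1\Big)\le\theta .$$
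Thus, except with probability $2\theta$, a point dropped at time $t$ lies in
$$E_t=\{x:\lambda_t^+(x)\ge M^{3/4}\text{ and }\lambda_t^-(x)\ge M^{3/4}\}.$$

*For clean points the two predictions are rarely both large.* Call $t$ *heavy* if $E_D\lambda_t^->T/\theta$. This event depends only on $\xi$ and the signs. Under fair signs, some $t\in\{1,\dots,T\}$ is heavy with probability at most $\theta$. By (2), this has probability at most $3\theta$ under $\Pr^*$. By (1) and decoupling, the example is clean and outside $G_\xi$ with probability at most $(\theta\beta+\omega)/\beta\le2\theta$.

If $t$ is not heavy, then by the definition of $G_\xi$,
$$D(E_t\cap G_\xi)\le\frac{\kappa\,E_D\lambda_t^+\,E_D\lambda_t^-}{M^{3/2}}\le\frac{\kappa T}{\theta M^{3/2}}E_D\lambda_t^+ .$$
Now use $E_bE_D\lambda_t^+=1$, the bound $\lambda_\tau\le2M$, and (1). The probability under $\Pr^*$ that the example is clean and lies in $E_t\cap G_\xi$, for some $t$ that is not heavy, is at most
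$$T\cdot\frac{2M}\beta\Big(\frac{\kappa T}{\theta M^{3/2}}+\omega\Big)\le2\theta .$$
The five contributions add up to $\theta+2\theta+3\theta+2\theta+2\theta=10\theta$. □

Next we show that regularity bounds the moments of linear functions. It is important that the constant does not depend on $d$.

**Lemma 4.3** *Let $Q$ be regular, and let $Z=v_0+\sum_iv_ix_i$ with $|v_0|\le n$ and $|v_i|\le1$ for $i\ge1$. Put $V(x)=\sum_{i:x_i\ne a_i}v_i^2$. Then $\mathrm{Var}_Q(Z)\le KE_QV+1$. If in addition $E_Q|Z|\le B$ and $V\le B+|Z|$ everywhere, then for all integers $1\le s\le2d$,*
$$\|Z\|_s\le Cs^2,\qquad\text{where } C=4(54K+2B).$$

**Proof:** For $s\le d$ we have $|Z^s|\le(2n)^s$ as a coefficient vector, so the last term in Definition 3.1 is at most 1. Let $\Xi=Z(x^\xi)-Z(x)$. Given $x$, this is a Rademacher sum with variance $V$. Hence $\mathcal E_Q(Z)=E_QV$, which gives the first claim.

Let $s\le d$ be a power of two, and put $Y=\max\{B+|Z|,4s^2\}$ and $t=s/Y$. Then
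$$|(Z+\Xi)^s-Z^s|\le(Y+|\Xi|)^s-Y^s\le Y^s\,t|\Xi|e^{t|\Xi|}.$$
We have $E_\xi\Xi^4\le3V^2$, $E_\xi e^{4t|\Xi|}\le2e^{8t^2V}$, and $t^2V\le s^2/Y\le1/4$. By the Cauchy–Schwarz inequality,
$$\mathcal E_Q(Z^s)\le\sqrt6\,e\,s^2E_QY^{2s-1}.$$

Write $z=\|Z\|_{2s}$, and suppose that $z\ge(54K+2B)s^2$. Then
$$E_QY^{2s-1}\le(z+B)^{2s-1}+(4s^2)^{2s-1}\le(e+1)z^{2s-1},$$
so $K\mathcal E_Q(Z^s)\le27Ks^2z^{2s-1}\le z^{2s}/2$. Regularity applied to $Z^s$ gives
$$z^{2s}-\|Z\|_s^{2s}\le\tfrac12z^{2s}+1\le\tfrac34z^{2s}.$$
In all cases, therefore,
$$\|Z\|_{2s}\le\max\{(54K+2B)s^2,\ 2^{1/s}\|Z\|_s\}.$$
We have $\|Z\|_1\le B$, and the product of $2^{1/s}$ over all powers of two is 4. Hence $\|Z\|_{2s}\le Cs^2$. The remaining orders follow from the monotonicity of norms. □

These moments grow just slowly enough to permit polynomial approximation.

**Lemma 4.4** *For every $K$ and $\gamma$ there is a $d$ with the following property. For every regular $Q$ and every decision list $c$, there is a polynomial $p$ of degree at most $d$ with $E_Q|p-c|\le\gamma/2$. The absolute values of its coefficients sum to $O(n^d)$.*

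**Proof:** Regard the literals as $0/1$ valued, and let $B_0=8(K+1)/\gamma$. Let $J$ be the first index with $\sum_{j\le J}E_Ql_j\ge B_0$, or $J=r$ if there is none. Put $W_j=l_1+\dots+l_j$ and $W=W_J$. Then $E_QW\le B_0+1$.

We apply Lemma 4.3 to $W$. A literal is true at least as often as its variable differs from $a$, so $E_QV\le E_QW$. At most $2B_0+2$ of the first $J$ literals are true at $a$, so $V\le W+2B_0+2$. Thus $\|W\|_s\le Cs^2$ for $s\le2d$, where $C$ does not depend on $d$. If $J<r$, Chebyshev's inequality also gives $Q[W=0]\le(K+1)/B_0=\gamma/8$.

For a univariate polynomial $q$, let $e_j=|q(j)-1_{j=0}|$ and
$$p=o_0\,q(W)+\sum_{j\le J}o_j\,l_j\,q(W_{j-1}).$$
If $q$ were the indicator of zero, then $p$ would equal $c$, except when $J<r$ and $W=0$. As $l_j$ runs over the true literals, $W_{j-1}$ takes each of the values $0,\dots,W-1$ once. Therefore
$$E_Q|p-c|\le\frac\gamma4+\sum_{j\ge0}e_j\,Q[W\ge j]. \tag{5}$$

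For $1\le s\le2d$ we have $Q[W\ge j]\le(Cs^2/j)^s$. Let $\iota=1/(2\sqrt{eC})$. Taking $s=\lfloor2\iota\sqrt j\rfloor$ shows that $Q[W\ge j]\le e^{1-2\iota\sqrt j}$ for $j\le d^2$.

We use a classical case of Bernstein's approximation problem: the functions $t^je^{-\iota|t|}$ span a dense subspace of $C_0(\mathbb R)$. (If a finite signed measure $\mu$ annihilates them, then the Fourier transform of $e^{-\iota|t|}d\mu$ is analytic in a strip and has all derivatives zero at the origin. So $\mu=0$.) Approximate $\max\{0,1-|t|\}e^{-\iota|t|}$, and write the even part of the resulting polynomial as $q(t^2)$. For any $\gamma'>0$, this gives a $q$ with $e_j\le\gamma'e^{\iota\sqrt j}$ for all $j$.

Choose $\gamma'$ so that $\gamma'\sum_je^{1-\iota\sqrt j}\le\gamma/8$. This fixes $q$ independently of $d$, and the terms of (5) with $j\le d^2$ sum to at most $\gamma/8$. For the other terms take $s=\deg q+2$. They sum to at most $\sum_{j>d^2}|q(j)|(Cs^2/j)^s$, which is the tail of a convergent series. Choose $d\ge s$ so large that this tail is at most $\gamma/8$. The bound on the coefficients is clear from the formula for $p$. □

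Combining the lemmas gives a weak learner.

**Lemma 4.5** *Let $\theta=\gamma/20$, let $d$ be as in Lemma 4.4, and let the target be a decision list. Suppose that $Q$ is admissible and $Q[\text{corrupted}]\le\frac12-\gamma$. Then with probability at least $\gamma/6$, some monomial $\chi$ of degree at most $d$ has $|E_Q[yL\chi]|=\Omega(n^{-d})$.*

**Proof:** By Lemma 4.2,
$$E_bE_Q[L(yc-\gamma/2)]\ge Q[\text{clean}]-10\theta-Q[\text{corrupted}]-\gamma/2\ge\gamma .$$
The inner expectation is at most 3, so it is at least $\gamma/2$ with probability at least $\gamma/6$. In that event the distribution proportional to $LQ$ is regular. The polynomial $p$ of Lemma 4.4 then satisfies $E_Q[yLp]\ge\gamma/2$, and one of its monomials is as claimed. □

The next lemma analyzes the booster.

**Lemma 4.6** *The learning algorithm makes at most $(\beta\Delta)^{-2}$ updates, and every $Q$ that it forms is admissible. If a fraction $\hat\eta$ of the sample is corrupted, then $Q[\text{corrupted}]\le(\frac12+\gamma)\hat\eta/\beta$ whenever Localize is called.*

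**Proof:** Let $\bar u$ be the average weight in step 2. Every misclassified example has weight 1, so $\bar u>\beta$ and $Q$ is admissible. When Localize is called we have $\beta/\bar u<Q[h\ne y]<\frac12+\gamma$. Since $Q[\text{corrupted}]\le\hat\eta/\bar u$, the last claim follows.

Let $\psi(z)=\int_z^\infty u$. The sample average of $\psi(yF(x))$ is nonnegative and starts at $1/2$. Since $u$ is 1-Lipschitz and $|g|\le1$, each update lowers it by at least $\beta\Delta\cdot\bar u\Delta-(\beta\Delta)^2/2\ge(\beta\Delta)^2/2$. □

**Theorem 4.1** *For every fixed $\gamma_0\in(0,1)$, decision lists can be learned with any noise rate $\eta\le(1-\gamma_0)\frac\epsilon{1+\epsilon}$ under every $(\kappa,\gamma_0\epsilon/300)$-decoupled distribution. The running time is polynomial in $n$, $\kappa$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Take $\gamma=\gamma_0/6$, $\theta=\gamma/20$ and $\beta=(1-\gamma)\frac\epsilon{1+\epsilon}$. Then $\theta\beta\ge\gamma_0\epsilon/300$, so $D$ is decoupled as required. Take also $\omega\le\gamma\epsilon/2$. Then
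$$\hat\eta\le(1-5\gamma)\frac\epsilon{1+\epsilon}\le(1-4\gamma)\beta .$$
By Lemma 4.6, every call to Localize has $Q[\text{corrupted}]\le\frac12-\gamma$. By Lemma 4.5, each call succeeds with constant probability, for a suitable $\Delta=\Theta(n^{-d}/M)$. With $O(\log(1/(\beta\Delta\delta)))$ calls per round, all rounds succeed with probability $1-\delta/2$.

The output errs on at most a fraction $\beta/(1-\hat\eta)\le(1-\gamma)\epsilon$ of the clean examples. By Lemma 4.1 its error under $D$ is at most $\epsilon$. □

Lemma 2.1 now gives our first main result.

**Corollary 4.1** *For every fixed $\gamma>0$, conjunctions and decision lists can be learned with noise rate $(1-\gamma)\frac\epsilon{1+\epsilon}$ under any mixture of $k$ product distributions, in time polynomial in $n$, $k$, $1/\epsilon$ and $\log(1/\delta)$.*

The argument of [KL93] shows that this threshold is sharp already for $k=1$. Suppose that $\epsilon/(1+\epsilon)<\eta\le1/2$. Let $x_1=0$ with probability $\eta/(1-\eta)>\epsilon$, and fix all the other variables. The adversary always presents the point with $x_1=0$, wrongly labeled. The empty conjunction and the conjunction $x_1$ then generate the same examples, and every hypothesis has error above $\epsilon$ for one of them.

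## 5 Halfspaces

In this section $D$ is a mixture of $k$ product distributions whose marginals lie in $[\alpha,1-\alpha]$. Constants may depend on $\alpha$. We use three published facts.

1. If $x$ has independent coordinates in $[0,1]$ and $g$ is convex and 1-Lipschitz, then $\Pr[|g-\mathrm{med}(g)|\ge t]\le4e^{-t^2/4}$ [Tal95].
2. For a family of sets of VC dimension $O(m)$ and a constant $\nu$, with probability $1-e^{-m}$ a random sample of size $O(m)$ meets every set of measure more than $\nu^2$ [HW87].
3. Every halfspace on $X$ is the sign of some $\ell=\langle w,x\rangle+w_0$ with $|\ell(x)|\ge1$ on $X$ and $|w|\le W=2^{O(n\log n)}$ [MTT61].

There is a new difficulty. The booster can concentrate its weight near the target hyperplane, where $|\ell(x)|$ is much smaller than $|w|$, and then moment bounds in terms of $|w|$ are too weak. We show that this happens in only logarithmically many directions, and that these directions can be found.

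Set $\theta=1/100$, $\gamma=1/10$, $d=2$ and $\beta=\epsilon/4$. By Lemma 2.1 we may take $\kappa=O(k^2/\epsilon^2)$. Let $P$ be a regular distribution with mean $\bar x$. Lemma 4.3, applied to unit vectors with $B=K+1$, gives an absolute constant $C_0$ such that under $P$,
$$\|\langle u,x-\bar x\rangle\|_4\le C_0|u|\quad\text{for all }u. \tag{6}$$
Choose the following constants, in order:

* $R=16/\sqrt\alpha$, $R'=4R+4$ and $S=C_0R'$. We may assume that $W\ge R'+2$.
* $\tau\le1/32$, so small that a set of size $m$ has at most $e^{\alpha m/1200}$ subsets of size at most $2\tau m$.
* $H=1+2S/\sqrt\tau$.
* $\delta_0\le\tau/8$, such that $4\delta_0^2+(H+S)^2\sqrt{2\delta_0}\le\tau/4$.
* $\nu\le\min\{\delta_0,1/(H+2)\}$, such that $\nu(8S^2+2S+5)\le\delta_0^2/2$.

Suppose that $Q$ is admissible and $Q[\text{corrupted}]\le\nu^2/4$. By Lemma 4.2, the quantity $E_QL-\nu^{-2}E_Q[L\cdot1_{\rm corrupted}]$ is at most 3 and has mean at least $1/2$. So it is at least $1/4$ with probability at least $1/12$. In that event $E_QL\ge1/4$, the distribution $P$ proportional to $LQ$ is regular, and with $\Gamma=4M/\beta$,
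$$P[\text{corrupted}]\le\nu^2,\qquad P[\text{clean and }x\in E]\le\Gamma\hat D(E)\ \text{ for all }E. \tag{7}$$
We fix such a $P$. Let $m$ be the least multiple of 16 above $(1200/\alpha)\ln(20\Gamma)$. Thus $2^{O(m)}$ is polynomial. We take $\omega\le e^{-\alpha m/576}$ in Lemma 4.1.

Call an affine function $\ell=\langle w,x\rangle+w_0$ *thin* if $|w|\le2W$ and $P[|\ell|>1]\le\tau$. The following lemma is the only place where the bounds on the marginals are used.

**Lemma 5.1** *Let $\ell_1,\dots,\ell_m$ be thin. The matrix whose rows are their linear parts has at most $m/8$ singular values of size $R$ or more.*

**Proof:** Suppose not. With $P$-probability at least $1/2$, at most $2\tau m$ of the values $|\ell_j(x)|$ exceed 1. For a set $J$ of at least $(1-2\tau)m$ indices, let $E_J=\{x:\sum_{j\in J}\ell_j(x)^2\le m\}$. By (7), $\sum_J\hat D(E_J)\ge1/(4\Gamma)$.

Fix $J$ and put $r=m/16$. By interlacing, the rows in $J$ still have $r$ singular values of size at least $R$. Let the rows of $U$ be the corresponding right singular vectors. There is a point $z$ such that $g(x)=|Ux-z|$ is at most $\sqrt m/R=\sqrt{\alpha r}/4$ on $E_J$.

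The function $g$ is convex and 1-Lipschitz. Under each component of $D$ we have $Eg^2\ge\alpha r/2$, and fact 1 gives $\|g-\mathrm{med}(g)\|_2\le4$. So the median is at least $\sqrt{\alpha r/2}-4$. This exceeds $\sqrt{\alpha r}/4$ by at least $\sqrt{\alpha r}/3$, because $\alpha r\ge75\ln M$ and $M\ge e^{800}$. By fact 1 again, $D(E_J)\le4e^{-\alpha m/576}$.

Each $E_J$ is defined by a quadratic inequality, so Lemma 4.1 applies to it. Hence
$$\sum_J\hat D(E_J)\le e^{\alpha m/1200}\cdot5e^{-\alpha m/576}<\frac1{4\Gamma},$$
a contradiction. □

The next lemma is the weak learner. Let $[f]$ denote $f$ clipped to the interval $[-1/\nu,1/\nu]$.

**Lemma 5.2** *Suppose that the target is a halfspace. In polynomial time, and with probability at least $1/2$, we can find $\chi:X\to[-1,1]$ with $|E_P[y\chi]|=\Omega(n^{-1/2})$. The function $\chi$ is $1$, a variable, or $\nu[f]$ for an affine $f$.*

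**Proof:** We maintain thin functions $\ell_1,\dots,\ell_m$, initially zero, with linear parts $w_1,\dots,w_m$. Define
$$G=I+\frac1{(4R)^2}\sum_jw_jw_j^{\top},\qquad\|w\|_G^2=w^\top G^{-1}w .$$
Let $\mathcal V$ be the span of the $w_j$, and let $\mathcal F$ be the space of affine functions whose linear part is in $\mathcal V$. Every affine function can be written as $f+Z$, where $f\in\mathcal F$ has linear part $v$, and $Z=\langle u,x-\bar x\rangle$ with $u\perp\mathcal V$. Since $G$ is the identity on $\mathcal V^\perp$, we have $\|v+u\|_G^2=\|v\|_G^2+|u|^2$.

*Exchanges.* Suppose that we find a thin function whose linear part has $\|w\|_G\ge4R$. Let $s_i$ be the singular values in Lemma 5.1. Then
$$\sum_j\frac{\|w_j\|_G^2}{(4R)^2}=\sum_i\frac{s_i^2}{16R^2+s_i^2}\le\frac m8+\frac m{16}.$$
So deleting a suitable $\ell_j$ multiplies $\det G$ by at least $3/4$. Inserting the new function then multiplies it by at least 2. Since $\det G\le(1+4mW^2)^m$, there are at most $O(m\log(mW))$ exchanges. It suffices to show that each round finds either $\chi$ or an exchange.

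*A round.* Consider the sets $\{x:|[f](x)-[f'](x)|>\nu\}$ for $f,f'\in\mathcal F$. Each is a fixed Boolean combination of constantly many halfspaces from a space of dimension at most $m+1$, so this family has VC dimension $O(m)$. Draw $O(m)$ test points from $P$ as in fact 2. With probability at least $1/2$ they have the stated property in all rounds.

Cut $[-1/\nu,1/\nu]$ into intervals of length at most $\nu/2$, and add the two remaining rays. Cover the ellipsoid $\{v\in\mathcal V:\|v\|_G\le R'\}$ by $2^{O(m)}$ unit balls of the norm $\|\cdot\|_G$. A *cell* is specified by one interval or ray for each test point and one of these balls. It consists of all $f\in\mathcal F$ whose values and linear part $v$ lie in the specified sets, and for which $|v|\le W$. There are $2^{O(m)}$ cells, and each is convex. Any two members of a cell satisfy
$$P\big[\,|[f]-[f']|>\nu\,\big]\le\nu^2. \tag{8}$$

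Compute one member $f'$ of each nonempty cell. Try $1$, all the variables, and all the functions $\nu[f']$ as $\chi$. In addition, for each $f'$ and each integer $0\le i\le R'$, minimize
$$E_P\big[(f'+\langle u',x-\bar x\rangle)^2\cdot1_{|f'|\le H}\big] \tag{9}$$
over $u'\perp\mathcal V$ with $i\le|u'|\le i+1$. This is a trust-region problem, which is solved by diagonalization and a search for one Lagrange multiplier. Try each resulting function $f'+\langle u',x-\bar x\rangle$ for an exchange. The conditions that these outputs must meet have constant slack. Polynomially many bits of precision, independently of $N$, therefore suffice.

*The round succeeds.* Scale the representation from fact 3 to a function $\ell^*$ with
$$P[|\ell^*|>\delta_0]\le\delta_0\le P[|\ell^*|\ge\delta_0].$$
This scales it down, so its linear part $w^*$ has $|w^*|\le W$. There are two cases.

* **$\|w^*\|_G\le R'$.** Write $\ell^*=f+Z$ as above. Then $|u|\le R'$, so $\|Z\|_4\le S$ by (6). Let $f'$ be the computed member of a cell that contains $f$. For $c=\mathrm{sign}(\ell^*)$ we claim that pointwise
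  $$c\cdot([f]+Z)\ge\min\{|\ell^*|,\delta_0\}-8\nu Z^2 .$$
  If $|f|\le1/\nu$, the left side is $|\ell^*|$. If $|f|>1/\nu$ and $|Z|\le1/(2\nu)$, it is at least $1/(2\nu)$. If $|Z|>1/(2\nu)$, it is at least $-3|Z|\ge\delta_0-8\nu Z^2$. This proves the claim, and so $E_P[c([f]+Z)]\ge\delta_0^2-8\nu S^2$.

  Replacing $c$ by $y$ costs at most $2\nu(1+S)$, by (7). Replacing $[f]$ by $[f']$ costs at most $3\nu$, by (8). Hence $E_P[y([f']+Z)]\ge\delta_0^2/2$. Either $\nu[f']$ has constant correlation with $y$, or $|E_P[y(x-\bar x)]|\ge\delta_0^2/(4R')$. In the latter case $1$ or some variable has correlation $\Omega(n^{-1/2})$ in absolute value.

* **$\|w^*\|_G>R'$.** Scale $\ell^*$ down to a function $\ell=f+Z$ whose linear part has norm exactly $R'$ in $\|\cdot\|_G$. Again $\|Z\|_4\le S$. Let $f'$ be the computed member of a cell that contains $f$, and let $i=\lfloor|u|\rfloor$. Let $E$ be the event that $|\ell|>\delta_0$ or $|[f]-[f']|>\nu$. Then $P[E]\le2\delta_0$.

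  Outside $E$, the inequality $|Z|\le H-1$ implies $|f'|\le H$. By Chebyshev's inequality, $P[|f'|>H]\le2\delta_0+\tau/4\le\tau/2$. Also outside $E$, the inequality $|f'|\le H$ implies $|f-f'|\le\nu$, and hence $|f'+Z|\le2\delta_0$. By Cauchy–Schwarz on $E$, the value of (9) at $u'=u$ is at most
  $$4\delta_0^2+(H+S)^2\sqrt{2\delta_0}\le\tau/4 .$$
  So the minimizer gives a function $\ell'$ with $P[|\ell'|>1]\le3\tau/4$, and $\ell'$ is thin. Its linear part $v'+u'$ satisfies $\|v'-v\|_G\le2$ and $\big||u'|-|u|\big|\le1$. Thus $\|v'+u'\|_G\ge R'-3>4R$, and we have an exchange. □

**Theorem 5.1** *For every fixed $\alpha\in(0,1/2]$ there is a constant $c_\alpha>0$ such that halfspaces can be learned with any noise rate $\eta\le c_\alpha\epsilon$, under every mixture of $k$ product distributions with marginals in $[\alpha,1-\alpha]$. The running time is polynomial in $n$, $k$, $1/\epsilon$ and $\log(1/\delta)$.*

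**Proof:** Let $c_\alpha=\nu^2/32$, and take $\omega\le c_\alpha\epsilon$. Run the learning algorithm with the function $\chi$ of Lemma 5.2 in step 3, abandoning any search that exceeds its time bound. We have $\hat\eta\le\nu^2\beta/4$, so $Q[\text{corrupted}]\le\nu^2/4$ by Lemma 4.6. Each attempt therefore gives, with probability at least $1/24$, a function $g=\pm L\chi/M$ with $E_Q[yg]=\Omega(1/(M\sqrt n))$. We choose $\Delta$ accordingly and repeat as in Theorem 4.1.

The output errs on at most a fraction $2\beta=\epsilon/2$ of the clean examples, and it has a description of polynomial length. Lemma 4.1 completes the proof. □

The rate is optimal up to the constant, even for the uniform distribution. For small $\epsilon$, take a conjunction whose probability lies in $(2\epsilon,4\epsilon]$. Noise of rate $4\epsilon$ can make it indistinguishable from the constant $-1$.

## 6 Extensions

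Theorem 4.1 uses nothing about $D$ except decoupling, so it applies beyond mixtures. Call $D$ *symmetric* if it is invariant under permutations of the variables. For an arbitrary $D$, let $\mathcal I(D)$ be the mutual information between $x_A$ and $x_{\bar A}$, averaged over a uniformly random set $A$.

**Theorem 6.1** *Fix $\gamma>0$. Decision lists can be learned with noise rate $(1-\gamma)\frac\epsilon{1+\epsilon}$:*

1. *under every symmetric distribution, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$;*
2. *under every distribution $D$, given a bound $I\ge\mathcal I(D)$, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))\cdot e^{O(I/\epsilon)}$.*

**Proof:** Under a symmetric distribution, $x_A$ and $x_{\bar A}$ are independent given their Hamming weights. So Lemma 2.1 applies with $k=(n+1)^2$.

For the second part, write $p=D(x)$ and $q=D_A(x_A)D_{\bar A}(x_{\bar A})$. Then $\mathcal I(D)=E_A\sum_x(p\ln\frac pq-p+q)$. Every term is nonnegative, and a term with $p>\kappa q$ exceeds $p(\ln\kappa-1)$. Hence $D$ is $(e^{1+I/\rho},\rho)$-decoupled for every $\rho>0$. Apply Theorem 4.1. □

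The same algorithms give approximation guarantees when only the labels are noisy.

**Theorem 6.2** *Fix $\gamma>0$. Suppose that the examples are drawn from a labeled distribution whose marginal is a mixture of $k$ product distributions, and that some decision list has error at most a given $\eta>0$. Then, with probability $1-\delta$, a hypothesis with error at most $(1+\gamma)\eta$ can be found in time polynomial in $n$, $k$, $1/\eta$ and $\log(1/\delta)$. If the marginals of the components lie in $[\alpha,1-\alpha]$ for a fixed $\alpha>0$, the same holds for halfspaces with error $O_\alpha(\eta)$.*

**Proof:** Call an example clean if the best concept labels it correctly, and let $\hat D$ be the empirical distribution of all $N$ points. Inequality (1) still holds, and it is the only link between $Q$ and $\hat D$ that the lemmas use. For decision lists, assume that $\gamma\le1$, and run the algorithm with $\beta=(1+\gamma/2)\eta$ and with $\gamma/20$ in place of $\gamma$. For halfspaces, run it with $\beta=8\eta/\nu^2$. (If $\beta\ge1$ there is nothing to prove.) In both cases it reaches training error $\beta$. A union bound over the possible outputs shows that the true error exceeds this by at most $\gamma\eta/2$. □

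Two questions remain for halfspaces. We do not know whether the bounds on the marginals can be removed, nor whether the constant $c_\alpha$ can be raised to the information-theoretic limit.
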